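# Distribution-Free Neural Mixed-Effects Models: Identification and Estimation from Small Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural generalized mixed-effects models (NGMMs) learn the fixed-effects and random-effects functions from data, but take the random effects to be Gaussian. In this paper, we remove that assumption for binary responses with the logit link. The networks, the latent dimension and the random-effects distribution are all unknown, and we find exactly how many observations per group are needed to recover them. If the values of the network features fill an open set, six observations determine the whole model, in any latent dimension and with no moment conditions, apart from groups whose responses ignore the covariates. Five do not. For $r$ arbitrary continuous features, the sharp number for recovering the features is $4r+2$. For ReLU networks, the sharp number for recovering the joint law of the latent predictor at $L$ points is $3L$. Finally, we show that maximum marginal likelihood on subsamples of six observations per group is consistent, and that it learns the features at the rate of ordinary neural regression, up to logarithms.

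## 1 Introduction

Grouped binary data often consist of many small groups. A patient attends a few visits, a student answers a few questions, or a user makes a few choices. No single group reveals much about its own response curve. Mixed-effects models therefore pool the groups, by treating their curves as draws from a common population.

The neural generalized mixed-effects model (NGMM) of Slavutsky et al. (2026) describes this population with two networks. For binary responses, observation $i$ in group $j$ follows

$$
y_{ij}\mid x_{ij},\gamma_j\sim\mathrm{Bernoulli}\big(\sigma(\eta_j(x_{ij}))\big),\qquad \eta_j(x)=f(x)+g(x)^\top\gamma_j,\qquad \gamma_j\sim\pi, \tag{1}
$$

where $\sigma(u)=1/(1+e^{-u})$. Here $f$ is the *fixed effect*, and the *random effect* $\gamma_j\in\mathbb R^k$ is independent of the covariates.

Slavutsky et al. take $\pi=\mathcal N(0,I_k)$ and leave general random-effects distributions to future work. Their analysis assumes that the population maximizer is unique. Their large experiments also subsample observations within groups, a step that their theory does not cover.

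These three issues lead to one question: *if $f$, $g$, $k$ and $\pi$ are all unknown, what can be learned from a few binary observations per group?* There is reason to expect very little. Groups of size $n$ reveal only moments of order at most $n$ of the success probabilities, and the fixed effect is not such a moment. Moreover, flexible networks might compensate for a wrong distribution.

We show that small groups suffice, and we find the exact sizes. Let $r\le k+1$ be the number of linearly independent features among $f,g_1,\dots,g_k$, modulo constants. The thresholds are as follows.

| True model | Competing models | What is recovered | Group size |
|---|---|---|---|
| $r$ continuous features | at most $r$ features | the features | $4r$ |
| $r$ continuous features | any continuous random predictor | the features | $4r+2$ |
| features fill an open set | the same kind, any dimension | the whole model | $4$ |
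| features fill an open set | any continuous random predictor | the whole model | $6$ |
| ReLU networks | ReLU networks | the fixed effect | $3$ |
| ReLU networks | ReLU networks | the law of $\eta$ at $L$ points | $3L$ |

No entry can be lowered by one. The last four rows require a qualification about predictors that do not vary with $x$, which we state in the theorems.

We then turn identification into estimation. When the Jacobian of the features has full rank at some point, a model trained on subsamples of six observations predicts consistently for groups of every size. Its features converge at the usual nonparametric rate, up to logarithms.

We review related work in §1.1, present the identification results in §2, and analyze estimation in §3. Limitations are discussed in §4. Proofs are in the appendices.

### 1.1 Related work

The cost of misspecifying the random-effects distribution has long been debated (Heagerty and Kurland, 2001; McCulloch and Neuhaus, 2011). Neural mixed-effects models usually fix its family (Simchoni and Rosset, 2023; Slavutsky et al., 2026). The recent consistency theory of Hasan et al. (2026) assumes Gaussian effects, a known random-effects design and a unique population maximizer.

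When the regressors are known, the mixing distribution can be left unspecified (Follmann and Lambert, 1989; Fox et al., 2012; Li et al., 2026). Conditional likelihood eliminates a random intercept altogether (Rasch, 1960; Chamberlain, 1980), and our Equation (3) is a version of that device. With finitely many items, the intercept distribution is only partly identified (Lindsay et al., 1991). In our setting, the regressors that carry the random slopes are themselves unknown functions.

The closest result is due to Vandermeulen and Scott (2019). They show that a mixture of $K$ arbitrary distributions is identified among such mixtures by groups of size $2K-1$, and among all finite mixtures by groups of size $2K$. We adopt their distinction between the two questions. The lower bound in Theorem 2 adds a reflection symmetry to their construction with collinear components. Their bounds do not apply when the random effects have infinite support. Arguments based on three measurements (Hu and Schennach, 2008) assume that single measurements are injective in the latent law. This fails here, as Equation (10) shows.

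Model (1) can also be read as representation learning, with groups as tasks. For nonlinear representations, the bounds of Tripuraneni et al. (2020) require a growing number of samples per task. Aliakbarpour et al. (2024) find that $r+2$ samples per task are necessary and sufficient for an $r$-dimensional linear representation, with noiseless labels and task-specific covariate distributions. We treat nonlinear features, noisy labels and exogenous covariates, and we also recover the distribution of tasks.

## 2 Distribution-free NGMM

In this section, we define the class of models and state the identification results.

### 2.1 Models, features and order

Let $\mathcal X=[0,1]^d$. Both $f$ and $g$ are continuous and may depend on every coordinate of $x$. Covariates that are constant within groups are conditioned on throughout.

A *model* is a Borel probability measure $P$ on $C(\mathcal X)$, the law of the predictor $\eta$. Write $p_x=\sigma(\eta(x))$ and $q_x=1-p_x$. The marginal likelihood of a group of size $n$ is

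$$
\mathcal L_P(y\mid x)=\mathbb E_P\prod_{i=1}^n p_{x_i}^{y_i}q_{x_i}^{1-y_i}.
$$

We write $P\equiv_nQ$ if $\mathcal L_P=\mathcal L_Q$ at this group size. Equivalently, every polynomial of degree at most $n$ in the variables $p_x$ has the same mean under $P$ and $Q$. By continuity, this is observational equivalence whenever the covariates of a group have full support in $\mathcal X^n$. In particular, the data need not contain repeated covariate values.

Let $\mathcal A(P)$ be the affine hull of the support of $P$, plus the constant functions. Let $\mathcal S(P)$ be its linear span. For model (1), if $\gamma$ is not confined to an affine hyperplane,

$$
\mathcal A(P)=f+\mathrm{span}(1,g_1,\dots,g_k).
$$

The *rank* of $P$ is $r=\dim\mathcal S(P)-1$, and we call $P$ an NGMM if $1\le r<\infty$. A basis $1,\phi_1,\dots,\phi_r$ of $\mathcal S(P)$ then gives

$$
\eta=a+b^\top\phi,\qquad P(\theta^\top b=0)<1\quad\text{for all }\theta\ne0. \tag{2}
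$$

We call $\phi$ the *features*. The *order* of $P$ is the least $h\ge1$ for which

$$
K_h=\{\phi(x_1)+\dots+\phi(x_h):x_i\in\mathcal X\}
$$

has nonempty interior in $\mathbb R^r$. It does not depend on the basis.

The order is one if $\phi$ is continuously differentiable near a single interior point where its Jacobian has rank $r$. This is the natural case when a network compresses many covariates into fewer features. In general, the following holds.

**Lemma 1.** *The order of an NGMM is at most its rank.*

This is a case of a theorem of Banakh et al. (2019) on sums of continua. A short proof is included in Appendix B.1.

**Remark 1.** Suppose that $\mathbb E\gamma=0$, $\mathrm{Cov}(\gamma)=I_k$, and the coordinates of $g$ are linearly independent. Then $f=\mathbb E\eta$ and $g(x)^\top g(x')=\mathrm{Cov}(\eta(x),\eta(x'))$. Hence $P$ determines $f$ and $k$, and it determines $(g,\pi)$ up to an orthogonal transformation.

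### 2.2 Identification of the features

A *contrast with $h$ pairs* is a functional $D(u)=\sum_{i=1}^h(u(x_i)-u(x_i'))$. We associate with it the polynomial

$$
R_D=\prod_{i=1}^h p_{x_i}q_{x_i'}-\prod_{i=1}^h q_{x_i}p_{x_i'}=\big(e^{D(\eta)}-1\big)\prod_{i=1}^h q_{x_i}p_{x_i'}. \tag{3}
$$

It has the sign of $D(\eta)$. Its degree is at most $2h-1$, because the leading terms cancel. These two facts drive our first result (see Appendix B.2 for proof).

**Theorem 2 (Features).** *Let $P$ be an NGMM of order at most $h$. Then $\mathcal A(Q)=\mathcal A(P)$ in each of the following cases:*

*(a) $Q$ is any model and $P\equiv_{4h+2}Q$.*

*(b) $Q$ is an NGMM of order at most $h$ and $P\equiv_{4h}Q$.*

*For every $h\ge1$, (a) fails at size $4h+1$ for some $P$ of rank $h$, and (b) fails at size $4h-1$ for some $P,Q$ of rank $h$.*

Intuitively, the observable quantity $\mathbb E R_D^2$ tells us whether $D(\eta)=0$ in every group. Continuity forces the features to satisfy many such additive relations, and these relations characterize their span. Together with Lemma 1, the theorem gives the first two rows of the table.

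### 2.3 Identification of the whole model

To recover the distribution, we study the predictor along a straight segment (see Appendix B.3 for proof).

**Lemma 3 (Three observations on a segment).** *Let $\mu$ be a finite signed Borel measure on pairs $(a,s)\in\mathbb R^2$, and let $p_t=\sigma(a+st)$. If $\mu$ annihilates every polynomial of degree at most three in $\{p_t:0\le t\le1\}$, then $\mu$ vanishes on $\{s\ne0\}$.*

The lemma needs no tail condition, and $t$ ranges over a bounded interval. Combining it with Theorem 2 gives our main identification result (see Appendix B.4).

**Theorem 4 (Six observations).** *Let $P$ be an NGMM of order one. Suppose that $Q$ is any model with $P\equiv_6Q$, or an NGMM of order one with $P\equiv_4Q$. Then $P$ and $Q$ coincide on the set of nonconstant functions. In particular, $Q=P$ if $P$ gives no mass to constant functions.*

*For every rank $1\le r\le d$, the first conclusion can fail if six is replaced by five, or four by three.*

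The exception is unavoidable. On constant predictors the data form a binomial mixture, which reveals only $n$ moments. The exception is absent whenever $\pi$ has a density and $(f,g)$ is nonconstant.

### 2.4 ReLU networks

ReLU networks are continuous and piecewise affine, with finitely many pieces. Within this class we need no condition on the order.

We call model (1) *piecewise affine* if $f$ and $g$ are. We call it *nondegenerate* if, along some segment where $f$ and $g$ are affine, the slope of $\eta$ is almost surely nonzero. Again, this holds whenever $\pi$ has a density and $(f,g)$ is nonconstant.

**Theorem 5 (Three observations per point).** *Let $P$ and $Q$ be piecewise affine, of any latent dimensions, and let $P$ be nondegenerate. If $P\equiv_{3L}Q$, then $(\eta(x_1),\dots,\eta(x_L))$ has the same law under $P$ and $Q$ for all $x_1,\dots,x_L$. If $P$ has $k$ random effects and $P\equiv_{3k+3}Q$, then $P=Q$.*

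*For every $L\ge1$, there are two nondegenerate piecewise affine models, with $k=2L$ and all moments finite, that are equivalent at size $3L-1$ but disagree on a moment $\mathbb E[\eta(x_1)\cdots\eta(x_L)]$.*

The proof is in Appendix B.5. With the normalization of Remark 1, three observations identify $f$, and six identify $k$ and $g$ up to an orthogonal transformation. Two observations do not even identify the sign of the mean slope in a classical random-slope logistic model.

**Remark 2.** The piecewise affine structure matters. For smooth features of unrestricted order, groups of size $2k$ can fail to identify $f$ (see the end of Appendix B.2).

## 3 Analysis of estimation error

We now assume the following.

- **Model.** The true model has the form (2) with $\phi:\mathcal X\to[-B,B]^r$. From here on, $\pi$ denotes the law of $(a,b)$, and it is supported in $[-B,B]^{r+1}$.
- **Features.** The map $\phi$ is continuously differentiable near some interior point where its Jacobian has rank $r$.
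- **Sampling.** There are $m$ independent groups, of nonrandom sizes $n_j\ge n$, where $n\ge6$ is fixed. The covariates are i.i.d. and independent of the predictors, with a density bounded away from zero and infinity.

We write $\|\cdot\|_2$ for the $L^2$ norm under the covariate distribution.

### 3.1 Estimation

Let $\mathcal G_m$ be a class of continuous maps $\psi:\mathcal X\to[-B,B]^{r'}$, such as networks with clipped outputs, where $r'\ge r$ is fixed. A *candidate* $Q=(\psi,\tilde\pi)$ is the law of $a+b^\top\psi$, where $(a,b)$ has an arbitrary law $\tilde\pi$ on $[-B,B]^{r'+1}$.

Let $\hat P=(\hat\phi,\hat\pi)$ be a measurable maximizer over the candidates, to within $1/m$, of

$$
\frac1m\sum_{j=1}^m\binom{n_j}{n}^{-1}\sum_{|I|=n}\log\mathcal L_Q(y_{Ij}\mid x_{Ij}). \tag{4}
$$

The inner sum runs over subsets of the observations in group $j$. If every $n_j=n$, this is the marginal log-likelihood. Otherwise it is a composite likelihood (Lindsay, 1988). It is the objective whose gradient is estimated without bias by subsampling $n$ observations within each sampled group.

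### 3.2 Statistical error

Let $N_m$ be the covering number of $\mathcal G_m$ at radius $1/m$ in the supremum norm. Padding $\phi$ with zeros if $r'>r$, define

$$
\varepsilon_m^2=\inf_{\psi\in\mathcal G_m}\|\psi-\phi\|_2^2+\frac{\log N_m+(\log m)^{r'+2}}{m}.
$$

**Theorem 6 (Consistency and rate).** *Suppose that $\varepsilon_m\to0$.*

*(a) If $P$ gives no mass to constant functions, then $\hat P\to P$ in probability, in the weak topology of laws on $L^2(\mathcal X)$.*

*(b) If $r'=r$, then*

$$
\inf_{M\in\mathbb R^{r\times r},\,c\in\mathbb R^r}\|M\hat\phi+c-\phi\|_2=O_P\big(\varepsilon_m(\log m)^{4r}\big).
$$

The proof is in Appendix B.6. All predictors are uniformly bounded, so part (a) implies $L^2$ convergence of the fixed effect, of the covariance kernel, and of the likelihood at every fixed group size. Bayes predictive probabilities are ratios of such likelihoods, so they converge too, for both observed and new groups.

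For a fixed architecture with bounded weights that contains $\phi$, part (b) gives the rate $m^{-1/2}$, up to logarithms.

If $\phi$ is $\beta$-Hölder, take $S\asymp m^{d/(2\beta+d)}$. There are sparse ReLU classes with uniform approximation error $O(S^{-\beta/d})$ and $\log N_m=O(S\log^3m)$ (Schmidt-Hieber, 2020, Theorem 5 and Lemma 5). The rate is then $m^{-\beta/(2\beta+d)}$, up to logarithms. This is the usual rate for regression from $m$ observations with no random effects.

The fixed effect also depends on the mean of the coefficients. This mean is harder to estimate, even when the features are known (see Appendix B.7).

**Proposition 7 (The mean coefficient).** *Let all groups have a fixed size $n$. Let $\eta(x)=a+sx^{(1)}$, where $x^{(1)}$ is the first covariate and $(a,s)$ has an unknown law on $[-1,1]^2$. For large $m$, every estimator of $\mathbb Es$ has worst-case mean absolute error at least $c_n/\log m$, where $c_n>0$.*

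## 4 Discussion

We showed that a logistic NGMM can be identified from small groups without specifying its random-effects distribution. The required group size is governed by the geometry of the features. When their values fill an open set, it is six in every latent dimension. The same result justifies subsampling within groups, since subsamples of six already determine the model.

The results have limits. They use the logit link and continuous covariates that vary within groups, independently of the random effects. Theorem 6 concerns a global maximizer and makes no computational claim. Its constants depend on the true model, and its rate does not capture the benefit of large groups.

One identification question remains open. For features of order greater than one that are not piecewise affine, Theorem 2 recovers the features. We do not know whether a group size depending only on the rank also recovers the distribution.

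## Appendix A. Auxiliary results

Constants $C,c>0$ in inequalities may change from line to line. The first lemma is a local form of the stability theorem of Hyers (1941).

**Lemma 8.** *Let $T$ be a continuous vector-valued function on $\{v\in\mathbb R^r:|v|\le2\rho\}$. Suppose that*

$$
|T(v+\theta)-T(v)-T(\theta)+T(0)|\le\delta\qquad\text{for }|v|,|\theta|\le\rho.
$$

*Then there is a matrix $M$ with $|T(\theta)-T(0)-M\theta|\le C\delta$ for $|\theta|\le\rho$, where $C$ depends only on $r$ and $\rho$.*

*Proof.* Let $\chi$ be a smooth density supported in $\{|v|<\rho\}$, and put $\bar T(\theta)=\int T(v+\theta)\chi(v)\,dv$. Then $\bar T(\theta)-\bar T(0)$ is within $\delta$ of $T(\theta)-T(0)$. The Jacobian of $\bar T$ at $\theta$ is $-\int T(v+\theta)\nabla\chi(v)^\top dv$. Since $\int\nabla\chi=0$, it is within $C\delta$ of its value $M$ at zero. Integrate from $0$ to $\theta$. ∎

The second lemma collects classical facts about analytic functions.

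**Lemma 9.** *Let $F$ be holomorphic and bounded by one on a complex neighborhood $\Omega$ of a closed cube $U\subset\mathbb R^D$. Its tensor Chebyshev coefficients on $U$ satisfy $|F_\alpha|\le Ce^{-c|\alpha|}$. Moreover, for every integer $J\ge1$,*

$$
\sup_U|F|\le CJ^D\|F\|_{L^2(U)}+Ce^{-cJ}.
$$

*The constants depend only on $U$ and $\Omega$.*

*Proof.* The coefficient bound is Cauchy's estimate on a product of Bernstein ellipses. Hence $F$ is within $Ce^{-cJ}$ of a polynomial of degree at most $J$ in each variable. By the Legendre expansion and Cauchy–Schwarz, the supremum of such a polynomial is at most $C(J+1)^D$ times its $L^2(U)$ norm. Combine these bounds and decrease $c$. ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Choose $x_0,\dots,x_r$ so that the vectors $e_i=\phi(x_i)-\phi(x_0)$ form a basis. Define $c_i(t)=\phi((1-t)x_0+tx_i)$ on $[0,1]$, and extend it continuously to $\mathbb R$ by $c_i(t+1)=c_i(t)+e_i$.

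The map $t\mapsto\sum_ic_i(t_i)$ differs from the linear isomorphism $t\mapsto\sum_it_ie_i$ by a bounded continuous map. By Brouwer's fixed point theorem, it is onto $\mathbb R^r$. Hence countably many translates of the compact set $K_r$ cover $\mathbb R^r$. By Baire's theorem, $K_r$ has nonempty interior. ∎

### B.2 Proof of Theorem 2

Call a contrast $D$ *balanced* if it has $h+1$ pairs and $D(\phi)=0$.

**Step 1. A continuous function $u$ with $D(u)=0$ for all balanced $D$ lies in $\mathcal S(P)$.**

Define $T$ on $K_h$ by $T(\sum_i\phi(x_i))=\sum_iu(x_i)$. It is well defined, because a contrast with $h$ pairs can be padded with a pair $(x,x)$. It is continuous, because $\mathcal X^h\to K_h$ is a continuous surjection of compact metric spaces, hence a quotient map. The hypothesis gives

$$
T(v+\theta)-T(v)=u(x)-u(x')\quad\text{if }\theta=\phi(x)-\phi(x')\text{ and }v,\,v+\theta\in K_h. \tag{5}
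$$

Let $K_h$ contain the closed ball of radius $2\rho$ about $v_0$. Cover $\mathcal X$ by finitely many closed cells on which $\phi$ oscillates by at most $\rho/h$. Then $K_h$ is a finite union of compact sets $\phi(C_1)+\dots+\phi(C_h)$, so one of them has interior. Thus, for some $0<\rho'\le\rho$, every $\theta$ with $|\theta|\le\rho'$ is a sum of $h$ increments of $\phi$, each of length at most $\rho/h$.

Apply (5) to these increments in turn, starting from any $v$ with $|v-v_0|\le\rho$. All intermediate points remain in the ball, so $T(v+\theta)-T(v)$ does not depend on $v$. By Lemma 8 with $\delta=0$, $T$ is affine near $v_0$, say with gradient $w$. By (5) at $v=v_0$, the function $u-w^\top\phi$ is locally constant, and therefore constant.

**Step 2. $Q$ is carried by $\mathcal S(P)$.**

Let $D$ be balanced. Then $R_D=0$ almost surely under $P$, and $R_D$ has degree at most $2h+1$.

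In case (a), $\mathbb E_QR_D^2=\mathbb E_PR_D^2=0$. Since $D$ is continuous on $C(\mathcal X)$, it vanishes on the support of $Q$. Step 1 applies to each element of that support.

In case (b), write $\eta=\tilde a+\tilde b^\top\tilde\phi$ under $Q$, as in (2), and put $\Delta=D(\tilde\phi)$. Since $Q$ has order at most $h$, the values $D'(\tilde\phi)$ of contrasts with $h$ pairs cover a neighborhood of zero. Choose such a $D'$ with $D'(\tilde\phi)=t\Delta$ for some $t>0$.

The product $R_DR_{D'}$ has degree at most $4h$ and vanishes under $P$, so its mean under $Q$ is zero. Under $Q$, both factors have the sign of $\tilde b^\top\Delta$. Hence $\tilde b^\top\Delta=0$ almost surely, and (2) gives $\Delta=0$. Step 1 applies to each coordinate of $\tilde\phi$.

**Step 3. The affine hulls agree.**

Both models are now laws of $a+b^\top\phi$. It suffices to show that they satisfy the same almost sure equations $\theta^\top b=t$. After rescaling the equation, we can write $\theta=D(\phi)$ for a contrast with $h$ pairs. The polynomial

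$$
\prod_ip_{x_i}q_{x_i'}-e^t\prod_iq_{x_i}p_{x_i'}
$$

vanishes exactly when $\theta^\top b=t$. Its square has degree at most $4h$, so it has the same mean under both models.

**Step 4. Sharpness.**

For $j=-N,\dots,N$, let

$$
u_j(x)=2\operatorname{artanh}\frac{jx^{(1)}}{N+1},\qquad\text{so that}\qquad\sigma(u_j(x))=\frac12+\frac{jx^{(1)}}{2(N+1)}. \tag{6}
$$

Let $P_{\rm even}$ and $P_{\rm odd}$ give mass $2^{1-2N}\binom{2N}{N+j}$ to $u_j$, for even and odd $j$ respectively. The probabilities in (6) are affine in $j$, and a finite difference of order $2N$ annihilates polynomials of lower degree. Therefore $P_{\rm even}\equiv_{2N-1}P_{\rm odd}$.

We have $u_{-j}=-u_j$. The functions $1,u_1,\dots,u_N$ are linearly independent, since the derivatives of the $u_j$ are rational functions with different poles. Thus the two models have different spans.

For $N=2h$, both have rank $h$ and they are equivalent at size $4h-1$. For $N=2h+1$, $P_{\rm even}$ has rank $h$ and they are equivalent at size $4h+1$. By Lemma 1, rank $h$ implies order at most $h$. ∎

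For Remark 2, take $N=2k+1$ and use weights proportional to $\binom Nj$ on the even or the odd $j\in\{0,\dots,N\}$. Each model has $k+1$ atoms, so it has $k$ random effects, and the two are equivalent at size $2k$. Their means differ, because the $N$-th derivative of $\operatorname{artanh}$ is positive on $[0,1)$.

### B.3 Proof of Lemma 3

**Step 1. A telescoping identity.**

For $0<\ell\le1$, let $W_\ell=\int_0^\ell\sigma'(a+st)\,dt$. Then $0<W_\ell\le1/4$ and $sW_\ell=p_\ell-p_0$. Define $H(c,z)=c\coth(cz)$ for $c>0$, and $H(0,z)=1/z$. With $t_j=j\ell/N$, we claim that

$$
\sum_{j=1}^N\big(p_{t_j}q_{t_{j-1}}+q_{t_j}p_{t_{j-1}}\big)=W_\ell\,H\Big(|s|,\frac{\ell}{2N}\Big). \tag{7}
$$

The two products in each summand have ratio $e^{s\ell/N}$ and difference $p_{t_j}-p_{t_{j-1}}$. For $s\ne0$, their sum is therefore $(p_{t_j}-p_{t_{j-1}})\coth(s\ell/2N)$, and these terms telescope. For $s=0$, both sides equal $2N\sigma'(a)$.

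**Step 2. Separating the values of $|s|$.**

Let $V=1$ or $V=2p_t-1$, and let $\lambda$ be the image of $VW_\ell\,\mu$ under $(a,s)\mapsto|s|$. Then $\int(1+c)\,d|\lambda|(c)<\infty$. The left side of (7) is quadratic for every $N$, so the hypothesis gives

$$
\int H(c,z)\,d\lambda(c)=0\qquad\text{for }z=\ell/2N,\quad N=1,2,\dots \tag{8}
$$

On the half-plane $\operatorname{Re}z>0$, we have $\operatorname{Re}H(c,z)>0$ and $|H(c,z)|\le c+1/\operatorname{Re}z$. Let $\Phi_\pm(z)=\int H(c,z)\,d\lambda_\pm(c)$, where $\lambda_\pm$ are the positive and negative parts of $\lambda$. These functions are holomorphic with nonnegative real part. Hence

$$
(1+\Phi_+)^{-1}-(1+\Phi_-)^{-1}
$$

is bounded and holomorphic. By Blaschke's theorem, the zeros of such a function satisfy $\sum\operatorname{Re}z/(1+|z|^2)<\infty$ unless it vanishes identically. The zeros $\ell/2N$ violate this condition, so (8) holds for all $z>0$.

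Write $H(c,z)=c+\kappa(2cz)/z$, where $\kappa(u)=u/(e^u-1)$ and $\kappa(0)=1$. Letting $z\to\infty$ gives $\int c\,d\lambda=0$, and therefore

$$
\int\kappa(cw)\,d\lambda(c)=0\qquad\text{for all }w>0. \tag{9}
$$

Letting $w\to\infty$ gives $\lambda(\{0\})=0$.

We invert (9) as in the treatment of Lambert series by Wiener (1932). The function $\kappa$ decreases from one to zero, so $\kappa(u)=\Pr(Z>u)$ for a positive random variable $Z$. For $\operatorname{Re}z>0$,

$$
\mathbb EZ^z=z\int_0^\infty\frac{u^z}{e^u-1}\,du=z\,\Gamma(1+z)\,\zeta(1+z).
$$

This extends by continuity to the imaginary axis. It has no zeros there, because the Riemann zeta function has no zeros with real part one.

By (9), the image of $\mathrm{Law}(Z)\otimes\lambda$ under $(Z,c)\mapsto Z/c$ is zero. Hence $\mathbb EZ^{i\omega}\int c^{-i\omega}d\lambda(c)=0$ for all real $\omega$. Fourier uniqueness gives $\lambda=0$.

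**Step 3. Deconvolution.**

Disintegrate $\mu$ over the image of $|\mu|$ under $|s|$, into finite signed measures $\mu_c$ carried by $\{|s|=c\}$. By Step 2, for almost every $c>0$ we have $\int VW_\ell\,d\mu_c=0$ for all rational $\ell$ and $t$. By continuity, this holds for all $\ell$ and $t$.

Fix such a $c$. Let $\nu_\pm$ be the images under $\beta=-a/s$ of the parts of $\mu_c$ with $s=\pm c$. Put $T_t(\beta)=\tanh(c(t-\beta)/2)$. On these two parts,

$$
2p_t-1=\pm T_t,\qquad W_\ell=\frac{T_\ell-T_0}{2c}.
$$

Suppose that $\int T_t\,d\nu$ is constant for $t\in[0,1]$, where $\nu$ is a finite signed measure. Its derivative in $t$ is a multiple of the convolution of $\nu$ with a logistic density. This convolution is real analytic, so it vanishes on $\mathbb R$. The logistic characteristic function has no zeros, so $\nu=0$.

Taking $V=1$ now gives $\nu_++\nu_-=0$. Taking $V=2p_t-1$ and $\ell=1$ gives $W_1(\nu_+-\nu_-)=0$. Since $W_1>0$, we conclude that $\mu_c=0$. ∎

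### B.4 Proof of Theorem 4

By Theorem 2, both models are laws of $a+b^\top\phi$. Translate $\phi$ so that its image contains a ball about zero. For $\theta$ in this ball and $t\in[0,1]$, choose $x_t$ with $\phi(x_t)=t\theta$. Then $\eta(x_t)=a+t\,\theta^\top b$. By Lemma 3, the laws of $(a,\theta^\top b)$ under $P$ and $Q$ agree on $\{\theta^\top b\ne0\}$.

By Fubini's theorem, the event $\{b\ne0,\ \theta^\top b=0\}$ is null under both models for almost every $\theta$. For those $\theta$ and all real $\omega,\omega'$,

$$
\int_{b\ne0}e^{i(\omega a+\omega'\theta^\top b)}\,d(P-Q)=0.
$$

The vectors $\omega'\theta$ are dense in $\mathbb R^r$, so $P=Q$ on $\{b\ne0\}$. If this set has probability one under $P$, it has probability one under $Q$, and $P=Q$.

For sharpness at rank one, use (6) with $N=2$ and $N=3$. For $2\le r\le d$, mix each of these models equally with the uniform law on the functions $x^{(2)},\dots,x^{(r)}$. The equivalences are preserved and the mixtures still differ. Each model of rank one becomes a model of rank $r$ and order one. ∎

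### B.5 Proof of Theorem 5

**Sufficiency.** Call a segment *affine* if the networks of both models are affine along it. Every segment splits into finitely many affine ones. Call a bounded random variable *elementary* if it has the form $\xi(a,s)$ with $\xi(a,0)=0$, where $a$ and $s$ are the initial value and the increment of $\eta$ along an affine segment.

Take $L$ affine segments, and let $F_l$ be a polynomial of degree at most three in the probabilities along segment $l$. Then $\int F_1\cdots F_L\,d(P-Q)=0$. Apply Lemma 3 to the image of $F_2\cdots F_L\,(P-Q)$ under the pair $(a,s)$ of the first segment. It shows that $F_1$ can be replaced by any elementary variable of that segment. Repeating the argument for each factor, every product of $L$ elementary variables has the same mean under $P$ and $Q$.

By nondegeneracy, some affine segment, starting at a point $x_0$, has increment $s_0\ne0$ almost surely under $P$. The indicator $1\{s_0\ne0\}$ is elementary, so the case $L=1$ gives the same under $Q$.

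Join $x_0$ to any $x$ by affine segments with vertices $x_0=w_0,\dots,w_J=x$. For bounded measurable $\varphi$, almost surely under both models,

$$
\varphi(\eta(x))=\varphi(\eta(x_0))\,1\{s_0\ne0\}+\sum_{j=1}^J\big[\varphi(\eta(w_j))-\varphi(\eta(w_{j-1}))\big].
$$

Every term is elementary. Multiplying $L$ such expansions shows that $\mathbb E\prod_l\varphi_l(\eta(x_l))$ is the same under both models.

For the claim about the whole model, choose $x_1,\dots,x_k$ so that $g(x_1),\dots,g(x_k)$ span all values of $g$. Under $P$, each $\eta(x)$ is a fixed affine function of $\eta(x_1),\dots,\eta(x_k)$. The case $L=k+1$ transfers these relations, and the law of these $k$ values, to $Q$. Hence $P=Q$.

**Sharpness.** Let $\Lambda,\Lambda'$ be independent standard logistic variables. By their symmetry, for all real $t$,

$$
\mathbb E\,\sigma(\Lambda/2+t)=\Pr(\Lambda'+\Lambda/2\le t)=\Pr(\Lambda'/2+\Lambda\le t)=\mathbb E\,\sigma(2\Lambda+2t). \tag{10}
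$$

Let $\rho_+$ be the law of $(a,s)$ that equals $(2\Lambda,2)$ or $(-\Lambda/2,-1)$ with equal probability. Let $\rho_-$ be its reflection through the origin, and put $\nu=\rho_+-\rho_-$. The mean of $s$ under $\rho_\pm$ is $\pm1/2$, so $\int(a+s)\,d\nu=1$.

On an interval of values of $x^{(1)}$, let $\eta$ interpolate $0,\,a,\,a+s,\,a,\,0$ linearly at five equally spaced points. Put $\tau_x=2p_x-1=\tanh(\eta(x)/2)$. By reflection, $\nu$ annihilates monomials in $\tau$ of degree zero or two.

It also annihilates each $\tau_x$. If $\eta(x)=ta$, this follows from the symmetry of $a$. If $\eta(x)=a+ts$, it follows from (10).

Now divide $[0,1]$ into $L$ such intervals. Draw $L$ signs uniformly, subject to their product being $+1$ under $P$ and $-1$ under $Q$. Given the signs, draw the $L$ pairs $(a,s)$ independently from the corresponding $\rho_\pm$. Both models are piecewise affine and nondegenerate, they have all moments, and

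$$
P-Q=2^{1-L}\nu^{\otimes L}.
$$

A monomial of degree at most $3L-1$ has degree at most two on some interval, so $P\equiv_{3L-1}Q$. However, the means of the product of $\eta$ over the $L$ midpoints differ by $2^{1-L}$. ∎

### B.6 Proof of Theorem 6

Let $X,X',X_1,X_2,\dots$ be independent covariates. Define

$$
\delta(Q)^2=\sum_{y\in\{0,1\}^n}\mathbb E\big[(\mathcal L_Q-\mathcal L_P)(y\mid X_1,\dots,X_n)^2\big].
$$

For any fixed multilinear polynomial $F$ in $n$ variables,

$$
\big\|(\mathbb E_Q-\mathbb E_P)F(p_{X_1},\dots,p_{X_n})\big\|_2\le C\,\delta(Q). \tag{11}
$$

**Step 1. The likelihood converges: $\mathbb E\,\delta(\hat P)^2\le C\varepsilon_m^2$.**

We use moment matching, as in Ghosal and van der Vaart (2001), and the Hellinger argument of Barron and Cover (1991).

The kernel $(a,b)\mapsto\prod_i\sigma(\pm(a+b^\top v_i))$ is holomorphic and bounded near $[-B,B]^{r'+1}$, uniformly over $v_i\in[-B,B]^{r'}$. Take $J=\lceil C\log m\rceil$. By Lemma 9, two mixing laws give likelihoods within $C/m$ if their Chebyshev moments, of degree at most $J$ in each variable, agree to within $1/m$.

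The likelihoods are also bounded below and Lipschitz in the features. The candidates can therefore be divided into $N^*$ cells, within which log-likelihoods differ by at most $C/m$, where

$$
\log N^*\le\log N_m+C(\log m)^{r'+2}.
$$

Fix a representative of each cell, and let $\tilde P$ represent the cell of $\hat P$. Let $Z_j(Q)$ be the average of $\log(\mathcal L_Q/\mathcal L_P)$ over the $n$-subsets of group $j$. Let $\mathsf H(Q)^2=\sum_y\mathbb E(\sqrt{\mathcal L_Q}-\sqrt{\mathcal L_P})^2$. By convexity of the exponential,

$$
\mathbb Ee^{Z_j(Q)/2}\le1-\mathsf H(Q)^2/2\le e^{-\mathsf H(Q)^2/2}.
$$

Multiply over the groups, sum over the representatives, and apply Jensen's inequality. This gives

$$
\mathbb E\Big[\sum_jZ_j(\tilde P)+m\,\mathsf H(\tilde P)^2\Big]\le2\log N^*.
$$

For any fixed $\psi\in\mathcal G_m$, let $Q_\psi$ combine $\psi$ with the true mixing law, padded with zeros. Then $\sum_jZ_j(\tilde P)\ge\sum_jZ_j(Q_\psi)-C$. Bounding the Kullback–Leibler divergence by the chi-squared divergence gives $\mathbb EZ_j(Q_\psi)\ge-C\|\psi-\phi\|_2^2$. Since $\delta\le2\mathsf H$ and $\delta(\hat P)\le\delta(\tilde P)+C/m$, the claim follows.

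**Step 2. Compactness, and part (a).**

Take any sequence $Q_i=(\psi_i,\pi_i)$ of candidates, from any of the classes, with $\delta(Q_i)\to0$. Along a subsequence, $\pi_i$ converges weakly to some $\pi_\infty$, and the law of $(X,\psi_i(X))$ converges weakly to some $\Xi$.

The kernels are equicontinuous, so we may pass to the limit in $\delta(Q_i)^2$. For all $y$ and all points $(x_l,v_l)$ in the support of $\Xi$, we obtain

$$
\mathbb E_{\pi_\infty}\prod_{l=1}^n\sigma\big((2y_l-1)(a+b^\top v_l)\big)=\mathcal L_P(y\mid x). \tag{12}
$$

If $(x,v)$ and $(x,v')$ are both in the support, (12) gives

$$
\mathbb E_{\pi_\infty}\big[(\sigma(a+b^\top v)-\sigma(a+b^\top v'))^2\big]=0.
$$

Let $\Pi$ be the orthogonal projection onto the linear span of the support of $b$ under $\pi_\infty$. Then $\Pi v=\Pi v'$, and we call this value $\psi_\infty(x)$.

The function $\psi_\infty$ is defined on all of $\mathcal X$ and has a compact graph, so it is continuous. Weak convergence to $\Xi$ gives $\|\Pi\psi_i-\psi_\infty\|_2\to0$. Also $\mathbb E_{\pi_i}|b-\Pi b|\to0$. Hence $Q_i$ converges weakly on $L^2(\mathcal X)$ to $Q_\infty=(\psi_\infty,\pi_\infty)$.

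By (12), $Q_\infty\equiv_6P$. Under the hypothesis of (a), Theorem 4 gives $Q_\infty=P$. The sequence was arbitrary, so Step 1 proves (a).

**Step 3. Reduction of part (b) to a local bound.**

Let $r'=r$, and write $\bar\delta=\delta\log^{4r}(1/\delta)$. Since $\varepsilon_m\ge m^{-1/2}$ for $m\ge3$, Step 1 shows that it suffices to prove

$$
\inf_{M,c}\|M\psi+c-\phi\|_2\le C\bar\delta \tag{13}
$$

for all $0<\delta\le1/2$ and all candidates $Q=(\psi,\tilde\pi)$ with $\delta(Q)\le\delta$.

If no constant works, there is a sequence along which the left side divided by $\bar\delta$ diverges. The left side is bounded, so $\delta\to0$. Pass to the subsequence of Step 2.

Theorem 2 gives $\mathcal S(Q_\infty)=\mathcal S(P)$, so $\Pi=I$ and $\psi_\infty$ is an invertible affine image of $\phi$. Apply the inverse map to the candidate features, and change their coefficients so that the models stay the same. By Theorem 4, we may then assume that

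$$
\|\psi-\phi\|_2\to0,\qquad\tilde\pi\to\pi_\infty,\qquad\pi_\infty=\pi\text{ on }\{b\ne0\}. \tag{14}
$$

All features and coefficients remain uniformly bounded. We suppress the sequence index and prove (13) along this subsequence, which gives a contradiction.

By the Jacobian assumption and the inverse function theorem, the law of $\phi(X)$ dominates a positive multiple of Lebesgue measure on a cube $U$. After a common translation of the features, $U=[-2\rho,2\rho]^r$.

**Step 4. The fitted features are close to an analytic function of the true ones.**

Let $\omega$ be the bounded density of Lebesgue measure on $U$ with respect to the law of $\phi(X)$. Let $\chi$ be a smooth density supported inside $U$. Following the average-derivative idea of Härdle and Stoker (1989), define

$$
w(\eta)=-\mathbb E_X\big[\omega(\phi(X))\,\nabla\chi(\phi(X))\,p_X\big]\in\mathbb R^r.
$$

Integration by parts gives

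$$
w(a+b^\top\phi)=\alpha b,\qquad\alpha=\int\chi(v)\,\sigma'(a+b^\top v)\,dv\ge c>0.
$$

By (14), $\tilde w:=w(a+b^\top\psi)=\alpha b+o(1)$, uniformly in the coefficients. Put

$$
\Psi(v)=\mathbb E_\pi[\alpha b\,\sigma(a+b^\top v)],\qquad\tilde\Psi(v)=\mathbb E_{\tilde\pi}[\tilde w\,\sigma(a+b^\top v)].
$$

Equation (11), with two observations, gives $\|\tilde\Psi\circ\psi-\Psi\circ\phi\|_2\le C\delta$.

Let $\mathcal B$ be a closed real ball containing all values of $\phi$ and $\psi$. By (2), the Jacobian $\mathbb E_\pi[\alpha\,\sigma'(a+b^\top v)\,bb^\top]$ of $\Psi$ is uniformly positive definite on $\mathcal B$. Choose $\epsilon>0$ so small that, on the complex $2\epsilon$-neighborhood $\Omega$ of $\mathcal B$, its Hermitian part remains uniformly positive definite and $|\operatorname{Im}b^\top v|\le1$ for all coefficients involved.

By (14) and equicontinuity, $\tilde\Psi$ and its Jacobian converge to those of $\Psi$ uniformly on $\Omega$. The set $\{b=0\}$ does not contribute to the limit. Integrating the Jacobian along segments of the convex set $\Omega$, we eventually have

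$$
|\tilde\Psi(v)-\tilde\Psi(v')|\ge c|v-v'|\qquad\text{for }v,v'\in\Omega.
$$

Thus $\tilde\Psi$ is biholomorphic onto its image. For each $v$ in the $\epsilon$-neighborhood $\Omega_0$ of $\mathcal B$, this image contains the ball of radius $c\epsilon$ about $\tilde\Psi(v)$. So $T=\tilde\Psi^{-1}\circ\Psi$ is eventually a holomorphic map from $\Omega_0$ to $\Omega$. It is real on real points, by injectivity and conjugation symmetry, and

$$
\|\psi-T\circ\phi\|_2\le C\delta. \tag{15}
$$

**Step 5. The map $T$ nearly preserves additive relations.**

Let $R(u_1,\dots,u_4)$ be the polynomial (3) for the contrast $u_1+u_2-u_3-u_4$, viewed as a function of the four logits. Define

$$
F(v_1,\dots,v_4)=\mathbb E_{\tilde\pi}\big[\tilde w\,R\big((a+b^\top T(v_l))_{l\le4}\big)\big]-\mathbb E_\pi\big[\alpha b\,R\big((a+b^\top v_l)_{l\le4}\big)\big].
$$

This function is holomorphic and uniformly bounded on $\Omega_0^4$. By (15), and by (11) with five observations,

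$$
\|F(\phi(X_1),\dots,\phi(X_4))\|_2\le C\delta.
$$

Put $G(v_1,v_3)=\sup_{v_2,v_4\in U}|F|$. Apply Lemma 9 with $J=\lceil C\log(1/\delta)\rceil$, first in all four arguments and then in $(v_2,v_4)$ alone. Since the law of $\phi(X)$ dominates a multiple of Lebesgue measure on $U$,

$$
\sup_{U^4}|F|\le C\bar\delta,\qquad\|G(\phi(X),\phi(X'))\|_2\le C\bar\delta. \tag{16}
$$

Now let $v_1+v_2=v_3+v_4$ with all $v_l\in\mathcal B$, and put $\Delta=T(v_1)+T(v_2)-T(v_3)-T(v_4)$. The second term of $F$ vanishes. In the first term, (3) gives $R=\vartheta\,b^\top\Delta$, where $\vartheta$ lies between two positive constants. Since $\mathbb E_{\tilde\pi}bb^\top\to\mathbb E_\pi bb^\top\succ0$, eventually

$$
\Delta^\top F=\mathbb E_{\tilde\pi}\big[\alpha\vartheta\,(b^\top\Delta)^2\big]+o(1)|\Delta|^2\ge c|\Delta|^2.
$$

Consequently,

$$
|\Delta|\le C\,|F(v_1,\dots,v_4)|. \tag{17}
$$

**Step 6. Conclusion.**

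Apply (16) and (17) at $(v+\theta,0,v,\theta)$ with $|v|,|\theta|\le\rho$. Lemma 8 gives a matrix $M$ with $|T(\theta)-T(0)-M\theta|\le C\bar\delta$ for $|\theta|\le\rho$.

Put $e=T\circ\phi-M\phi$. Whenever $|\phi(x)-\phi(x')|\le\rho$, Equation (17) at $(\phi(x),0,\phi(x'),\phi(x)-\phi(x'))$ gives

$$
|e(x)-e(x')|\le C\,G(\phi(x),\phi(x'))+C\bar\delta.
$$

Divide $\mathcal X$ into a fixed finite grid such that $\phi$ oscillates by at most $\rho$ on any two adjacent cells. Square the last bound, integrate over pairs of equal or adjacent cells, and use (16). On each cell, $e$ is within $C\bar\delta$ of its mean in $L^2$, and adjacent means differ by at most $C\bar\delta$.

The grid is connected, so $\|e-e_0\|_2\le C\bar\delta$ for a constant vector $e_0$. With (15), this gives

$$
\|\psi-M\phi-e_0\|_2\le C\bar\delta.
$$

Since $\psi\to\phi$ and $1,\phi_1,\dots,\phi_r$ are linearly independent, $M\to I$. Multiplying by $M^{-1}$ proves (13). ∎

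### B.7 Proof of Proposition 7

We use the duality method of Lepski et al. (1999). Let $K(a,s)$ be the conditional likelihood of one group. The derivative $\partial_sK(a,0)$ is a linear combination of $\sigma(a),\dots,\sigma(a)^{n+1}$. Choose a finitely supported signed measure $\lambda$ on $[-1,1]$ that has total mass one and annihilates these functions.

Bernstein's inequality states that $|G'(0)|\le J\sup_{[-1,1]}|G|$ for polynomials $G$ of degree at most $J$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda_J$ on $[-1,1]$, of total variation at most $J$, with $\int G\,d\lambda_J=G'(0)$ for all such $G$.

Let $\mu=\lambda\otimes\lambda_J$. Then $\int d\mu=0$ and $\int s\,d\mu=1$. The positive and negative parts of $\mu$ therefore have a common mass between $1/2$ and $CJ$.

By the coefficient bound of Lemma 9, $K(a,\cdot)$ and its derivative are approximated within $Ce^{-cJ}$ by a polynomial of degree $J$ and its derivative, uniformly in $a$ and the data. Hence $|\int K\,d\mu|\le CJe^{-cJ}$.

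Normalize the two parts of $\mu$ to probability measures. Their mean slopes differ by at least $c/J$, while the corresponding laws of $m$ groups are within $CmJe^{-cJ}$ in total variation. Take $J$ to be a large multiple of $\log m$ and apply Le Cam's two-point bound. ∎
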